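\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newcommand\lt{\mathcal{L}_2}
\newcommand\lte{\mathcal{L}_{2e}}
\newcommand\sP{\boldsymbol{P}}
\newcommand\sC{\boldsymbol{C}}
\newcommand\sF{\boldsymbol{F}}
\newcommand\sH{\boldsymbol{H}}
\newcommand\sI{\boldsymbol{I}}
\newcommand\gof{\sP\,\#\,\sC}
\newcommand\srg{\mathrm{SRG}}
\newcommand\dist{\operatorname{dist}}
\newcommand\cl{\operatorname{cl}}
\newcommand\abs[1]{\lvert#1\rvert}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\inorm[1]{\lVert#1\rVert_{\mathrm{I}}}
\newcommand\ip[2]{\langle#1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of the Soft and Hard\\ Scaled Relative Graph Separation Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
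This note gives a short, self-contained proof of the two scaled relative graph (SRG) separation theorems of Chen, Khong and Sepulchre. The hard theorem says that a well-posed loop of a stable system and a causal system, with one external input, is stable if the hard SRG of the first is a positive distance from the inverse hard SRG of the second. The soft theorem concerns two stable systems, and requires well-posedness and uniform separation as the feedback is scaled up from zero. One elementary Hilbert space inequality replaces the original case analysis of gains and phases, and the intermediate value theorem replaces the homotopy induction. The proof gives a sharp bound on the closed-loop incremental gain. It also extends both theorems to well-posed loops with two external inputs, under the original assumption that the systems are nonzero. This answers a question of the same authors.
\end{abstract}

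\begin{IEEEkeywords}
Scaled relative graph, graph separation, incremental gain, feedback stability, homotopy.
\end{IEEEkeywords}

\section{Introduction}

Many stability criteria for a feedback loop ask that two regions of the complex plane, one for each component, stay apart. The incremental small-gain, passivity and conicity theorems of Zames \cite{Zames} can all be read in this way, with disks and half-planes as the regions. The \emph{scaled relative graph} (SRG) of Ryu, Hannah and Yin \cite{Ryu} assigns such a region to an arbitrary nonlinear operator. Chaffey, Forni and Sepulchre \cite{Chaffey23} derived from it a feedback stability criterion, whose assumptions were corrected in \cite{Chaffey24}. Their argument uses the SRG rule for sums of operators, so one of the regions must first be enlarged to satisfy a chordal property.

Chen, Khong and Sepulchre \cite{CKS} removed this enlargement. They proved a separation theorem for the original, or \emph{soft}, SRG, and another for a finite-horizon, or \emph{hard}, SRG, in which one component may be unbounded. Their proof sorts pairs of trajectories into small-gain, large-gain and small-phase cases. The same partition is used for signed scaled graphs in \cite{Eijnden}, while explicit gain bounds are still commonly obtained through the chordal property \cite{Baron,Krebbekx}. The theorems of \cite{CKS} allow only one external input. The case of two inputs was posed there as an open problem and is listed as open again in \cite{CKS26}.

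In this note we prove both theorems of \cite{CKS} without the partition. With one external input, the two SRG points produced by a pair of loop trajectories share a signal, namely the increment passed from the first system to the second. In cylindrical coordinates about this signal, the distance between the two points is bounded directly in terms of the external input. The hard theorem follows at once, and the soft theorem follows after a short continuity argument. If $\delta$ is the separation distance and $\inorm{\sP}$ is the incremental gain of the stable system $\sP$, both proofs bound the incremental gain from the external input to the input of $\sP$ by $1+\inorm{\sP}/\delta$. For nonzero $\sP$ and a loop that is well-posed with both inputs, the same coordinates also handle the second input.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:srg} recalls the two kinds of SRG and proves the inequality on which the note rests. Section~\ref{sec:main} proves the separation theorems, treats the second input, and compares the argument with earlier ones. Section~\ref{sec:conclusion} concludes. The Appendix is needed only for the second input.

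\section{Notation and Preliminaries}\label{sec:prelim}

We work in the setting of \cite{CKS}. Let $\lt$ be the real Hilbert space of square-integrable signals $[0,\infty)\to\mathbb{R}^n$, with inner product $\ip{\cdot}{\cdot}$ and norm $\norm{\cdot}$. The truncation $u_T$ of a signal $u$ equals $u$ on $[0,T]$ and vanishes afterwards. The space $\lte$ consists of the signals whose truncations all lie in $\lt$, and $\norm{u}_T\coloneqq\norm{u_T}$. By monotone convergence, $u\in\lte$ belongs to $\lt$ exactly when $\sup_T\norm{u}_T$ is finite, and the supremum is then $\norm{u}$. For $A,B\subset\mathbb{C}$, we write $\cl A$ for the closure of $A$ and $\dist(A,B)\coloneqq\inf\{\abs{a-b}:a\in A,\ b\in B\}$, with $\inf\emptyset=\infty$.

A \emph{system} is a map $\sH\colon\lte\to\lte$ that satisfies $\sH0=0$ and is \emph{causal}, meaning that $(\sH u)_T=(\sH u_T)_T$ for all $u$ and $T$. In \cite{CKS} all systems are also assumed nonzero. We need this only for the second input, where we state it explicitly.

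\begin{definition}[Open-loop stability]
A system $\sH$ is \emph{bounded} if it maps $\lt$ into $\lt$ and $\norm{\sH}\coloneqq\sup_{0\neq u\in\lt}\norm{\sH u}/\norm{u}$ is finite. It is \emph{stable} if, in addition,
\[
\inorm{\sH}\coloneqq\sup_{u,\bar u\in\lt,\ u\neq\bar u}\frac{\norm{\sH u-\sH\bar u}}{\norm{u-\bar u}}<\infty .
\]
\end{definition}

Taking $\bar u=0$ shows that $\norm{\sH}\le\inorm{\sH}$. Causality gives $\norm{\sH u-\sH\bar u}_T\le\norm{\sH u_T-\sH\bar u_T}$. Hence, for all $u,\bar u\in\lte$ and $T>0$,
\begin{align}
\norm{\sH u}_T&\le\norm{\sH}\,\norm{u}_T &&\text{if $\sH$ is bounded},\label{eq:trunc}\\
\norm{\sH u-\sH\bar u}_T&\le\inorm{\sH}\norm{u-\bar u}_T &&\text{if $\sH$ is stable}.\label{eq:inctrunc}
\end{align}

\section{Scaled Relative Graphs and a Distance Inequality}\label{sec:srg}

\subsection{Soft and Hard SRGs}

For nonzero $x,y\in\lt$, let
\[
\theta(x,y)\coloneqq\arccos\frac{\ip{x}{y}}{\norm{x}\norm{y}},\qquad
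z(x,y)\coloneqq\frac{\norm{y}}{\norm{x}}\,e^{j\theta(x,y)} .
\]
The \emph{soft SRG} of a system $\sH$, written $\srg(\sH)$, consists of the numbers $z(x,y)$ and their conjugates, taken over all pairs of nonzero increments
\[
x=u-\bar u,\qquad y=\sH u-\sH\bar u
\]
with $u,\bar u,\sH u,\sH\bar u\in\lt$. The \emph{hard SRG}, written $\srg_e(\sH)$, is formed in the same way from all pairs of nonzero truncated increments
\[
x=(u-\bar u)_T,\qquad y=(\sH u-\sH\bar u)_T
\]
with $u,\bar u\in\lte$ and $T>0$. Using $z(y,x)$ in place of $z(x,y)$ gives the \emph{inverse} SRGs, $\srg^\dagger(\sH)$ and $\srg_e^\dagger(\sH)$.

\subsection{Two Points That Share a Signal}

\begin{lemma}\label{lem:key}
For all nonzero $x,w,y\in\lt$,
\[
\abs{z(x,y)-z(w,y)}\le\frac{\norm{y}\,\norm{x-w}}{\norm{x}\,\norm{w}} .
\]
\end{lemma}

\begin{proof}
Let $\hat y=y/\norm{y}$. For $v\in\lt$, put $v^\perp=v-\ip{v}{\hat y}\hat y$ and
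\[
\phi_y(v)\coloneqq\ip{v}{\hat y}+j\norm{v^\perp}.
\]
The reverse triangle inequality and Pythagoras' theorem give
\begin{equation}\label{eq:phi}
\begin{aligned}
\abs{\phi_y(x)-\phi_y(w)}^2&\le\ip{x-w}{\hat y}^2+\norm{x^\perp-w^\perp}^2\\
&=\norm{x-w}^2 .
\end{aligned}
\end{equation}
For $v\neq0$ we have $\phi_y(v)=\norm{v}e^{j\theta(v,y)}$, so the conjugate of $z(v,y)$ is $\norm{y}/\phi_y(v)$. Therefore
\[
\abs{z(x,y)-z(w,y)}=\frac{\norm{y}\,\abs{\phi_y(x)-\phi_y(w)}}{\norm{x}\,\norm{w}},
\]
and \eqref{eq:phi} finishes the proof.
\end{proof}

\section{SRG Separation and Feedback Stability}\label{sec:main}

The positive feedback loop $\gof$ of two systems $\sP$ and $\sC$, with external inputs $d_1$ and $d_2$, is given by
\begin{equation}\label{eq:loop}
u_1=d_1+\sC u_2,\qquad u_2=d_2+\sP u_1 .
\end{equation}

\begin{definition}[Well-posedness and feedback stability]
The loop $\gof$ is \emph{well-posed} if \eqref{eq:loop} has a unique solution $u_1,u_2\in\lte$ for all $d_1,d_2\in\lte$, and the map $(d_1,d_2)\mapsto(u_1,u_2)$ is causal. It is \emph{stable} if this map is also stable. The same terms \emph{with $d_2=0$} refer to the map $d_1\mapsto(u_1,u_2)$ obtained by fixing $d_2=0$.
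\end{definition}

Define
\[
\sF_\tau\coloneqq\sI-\tau\sC\sP,\qquad \tau\in[0,1].
\]
With $d_2=0$, the equations of $\sP\,\#\,(\tau\sC)$ become $\sF_\tau u_1=d_1$ and $u_2=\sP u_1$. Well-posedness with $d_2=0$ thus means that $\sF_\tau$ has a causal inverse on $\lte$. For stable $\sP$, stability with $d_2=0$ means that the system $\sF_\tau^{-1}$ is stable.

\subsection{Hard SRG Separation}

The following is \cite[Th.~1]{CKS}, with a gain bound added.

\begin{theorem}[Hard SRG separation]\label{thm:hard}
Let $\sP$ be stable, and let $\gof$ be well-posed with $d_2=0$. Suppose that, for some $\delta>0$,
\[
\dist\bigl(\srg_e(\sP),\srg_e^\dagger(\sC)\bigr)\ge\delta .
\]
Then $\gof$ is stable with $d_2=0$, and
\[
\inorm{\sF_1^{-1}}\le K\coloneqq1+\inorm{\sP}/\delta .
\]
\end{theorem}

\begin{proof}
Given $u,\bar u\in\lte$ and $T>0$, put
\begin{gather*}
x=(u-\bar u)_T,\qquad y=(\sP u-\sP\bar u)_T,\\
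w=(\sC\sP u-\sC\sP\bar u)_T .
\end{gather*}
If $w\neq0$, then $y\neq0$ and $x\neq0$ by causality. So $z(x,y)\in\srg_e(\sP)$ and $z(w,y)\in\srg_e^\dagger(\sC)$, and Lemma~\ref{lem:key} and \eqref{eq:inctrunc} give
\begin{equation}\label{eq:main}
\delta\le\abs{z(x,y)-z(w,y)}\le\inorm{\sP}\frac{\norm{x-w}}{\norm{w}} .
\end{equation}
Hence, whether or not $w=0$,
\begin{equation}\label{eq:K}
\norm{x}\le\norm{x-w}+\norm{w}\le K\norm{x-w}.
\end{equation}
That is, $\norm{u-\bar u}_T\le K\norm{\sF_1u-\sF_1\bar u}_T$. Let $T\to\infty$. The choice $\bar u=0$ shows that $\sF_1^{-1}$ maps $\lt$ into $\lt$, and general $\bar u$ gives $\inorm{\sF_1^{-1}}\le K$.
\end{proof}

\subsection{Soft SRG Separation}

The next statement contains \cite[Th.~2]{CKS}, where $\sC$ is assumed stable rather than just bounded.

\begin{theorem}[Soft SRG separation]\label{thm:soft}
Let $\sP$ be stable and $\sC$ be bounded. Let $\sP\,\#\,(\tau\sC)$ be well-posed with $d_2=0$ for all $\tau\in(0,1]$. Suppose that, for some $\delta>0$,
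\[
\dist\bigl(\srg(\sP),\srg^\dagger(\tau\sC)\bigr)\ge\delta\quad\text{for all }\tau\in(0,1].
\]
Then $\gof$ is stable with $d_2=0$, and $\inorm{\sF_1^{-1}}\le K\coloneqq1+\inorm{\sP}/\delta$.
\end{theorem}

\begin{proof}
For $u,\bar u\in\lt$ and $\tau\in[0,1]$, put $x=u-\bar u$, $y=\sP u-\sP\bar u$ and $w=\tau\sC\sP u-\tau\sC\sP\bar u$. If $w\neq0$, then $\tau$, $y$ and $x$ are nonzero, so $z(x,y)\in\srg(\sP)$ and $z(w,y)\in\srg^\dagger(\tau\sC)$. Thus \eqref{eq:main} and \eqref{eq:K} apply unchanged, and
\begin{equation}\label{eq:apriori}
\norm{u-\bar u}\le K\norm{\sF_\tau u-\sF_\tau\bar u}\quad\text{for all }u,\bar u\in\lt .
\end{equation}
It remains to show that $\sF_1^{-1}$ maps $\lt$ into $\lt$. Define
\[
m(\tau)\coloneqq\inf\left\{\frac{\norm{\sF_\tau u}_T}{\norm{u}_T}:u\in\lte,\ T>0,\ u_T\neq0\right\}.
\]
By \eqref{eq:trunc}, each of these ratios is Lipschitz in $\tau$ with constant $\norm{\sC\sP}$. Hence $m$ is continuous.

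Suppose that $m(\tau)>0$. Then $\norm{\sF_\tau^{-1}d}_T\le\norm{d}_T/m(\tau)$ for all $d$ and $T$, so $\sF_\tau^{-1}$ maps $\lt$ into $\lt$. By \eqref{eq:apriori}, $\norm{\sF_\tau^{-1}}\le\inorm{\sF_\tau^{-1}}\le K$. Applying \eqref{eq:trunc} to the causal map $\sF_\tau^{-1}$ now gives $m(\tau)\ge1/K$.

The continuous function $m$ therefore takes no value in $(0,1/K)$. Since $m(0)=1$, it follows that $m(1)>0$. The previous paragraph with $\tau=1$ gives the conclusion.
\end{proof}

This completes the proof of both theorems of \cite{CKS}. The same proof covers the variant \cite[Th.~1]{CKS26}, in which both systems are stable and the hypotheses are imposed on $(\tau\sP)\,\#\,\sC$. One takes $\sF_\tau=\sI-\sC(\tau\sP)$ and uses $\inorm{\tau\sP}\le\inorm{\sP}$. The Lipschitz constant of $m$ is then at most $\inorm{\sC}\norm{\sP}$.

\subsection{Separation With Two External Inputs}

When $d_2\neq0$, the two SRG points no longer share a signal. We pass through a third point that shares a signal with each of them.

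\begin{theorem}[Two external inputs]\label{thm:two}
Assume either the hypotheses of Theorem~\ref{thm:hard}, or those of Theorem~\ref{thm:soft} with $\sC$ stable. If $\sP\neq0$ and $\gof$ is well-posed, then $\gof$ is stable. Moreover, the increments $\Delta(\cdot)$ between any two solutions of \eqref{eq:loop} with external inputs in $\lt$ satisfy
\begin{equation}\label{eq:two}
\norm{\Delta u_1}\le\Bigl(1+\frac{\inorm{\sP}}{\delta}\Bigr)\norm{\Delta d_1}+\frac{1}{\delta}\norm{\Delta d_2}.
\end{equation}
\end{theorem}

\begin{proof}
Consider the hard case first. Fix two solutions and $T>0$. Let $x,y,v,w$ be the truncated increments of $u_1,\sP u_1,u_2,\sC u_2$, respectively. Then $x-w=(\Delta d_1)_T$ and $v-y=(\Delta d_2)_T$. We claim that
\begin{equation}\label{eq:twoT}
\norm{x}\le K\norm{x-w}+\norm{v-y}/\delta .
\end{equation}
This is clear if $x=0$ or $w=0$, so assume that both are nonzero. Then $v\neq0$ by causality, and $z(w,v)\in\srg_e^\dagger(\sC)$.

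Set $z(\cdot,0)\coloneqq0$, so that Lemma~\ref{lem:key} also holds for $y=0$. We have $z(x,y)\in\cl\srg_e(\sP)$, by definition if $y\neq0$ and by Lemma~\ref{lem:zero} in the Appendix if $y=0$. Also $z(w,\cdot)=\phi_w(\cdot)/\norm{w}$, and the computation \eqref{eq:phi} shows that $\phi_w$ is nonexpansive on all of $\lt$. Therefore
\begin{align*}
\delta&\le\abs{z(x,y)-z(w,y)}+\abs{z(w,y)-z(w,v)}\\
&\le\frac{\inorm{\sP}\norm{x-w}+\norm{v-y}}{\norm{w}} .
\end{align*}
Together with $\norm{x}\le\norm{x-w}+\norm{w}$, this proves \eqref{eq:twoT}. Let $T\to\infty$. Comparison with the zero solution shows that $u_1\in\lt$ whenever $d_1,d_2\in\lt$, and a general pair of solutions gives \eqref{eq:two}.

In the soft case, let $d_1,d_2\in\lt$. By \eqref{eq:loop},
\[
\sF_1u_1=d_1+\sC(\sP u_1+d_2)-\sC\sP u_1 .
\]
So \eqref{eq:inctrunc} gives $\norm{\sF_1u_1}_T\le\norm{d_1}+\inorm{\sC}\norm{d_2}$ for all $T$. Thus $\sF_1u_1\in\lt$, and $u_1\in\lt$ by Theorem~\ref{thm:soft}. All loop signals therefore lie in $\lt$. The proof of \eqref{eq:twoT} now applies to the untruncated increments, with soft SRGs in place of hard ones, and yields \eqref{eq:two}.

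In both cases $u_2=d_2+\sP u_1$ with $\sP$ stable, so $\gof$ is stable.
\end{proof}

The constants in Theorems~\ref{thm:hard}--\ref{thm:two} are the best possible in terms of $\inorm{\sP}$ and $\delta$. For $g,\delta>0$, the static systems $\sP=g\sI$ and $\sC=(g+\delta)^{-1}\sI$ satisfy all the hypotheses, and their loop has $u_1=(1+g/\delta)d_1+d_2/\delta$.

The assumption $\sP\neq0$ cannot be dropped from Theorem~\ref{thm:two}. If $\sP=0$, its hard SRG is empty and separation holds vacuously. Yet $u_1=d_1+\sC d_2$ need not lie in $\lt$ when $\sC$ is an integrator.

\subsection{Relations With Existing Proofs}

The proof in \cite{CKS} turns the separation of two SRG points into four alternatives, according to which point has the larger modulus or the larger argument. Each alternative has its own estimate, and the two concerning moduli need a further argument to make their constants uniform. Here the single estimate \eqref{eq:main} replaces all four. For the soft theorem, \cite{CKS} then proves a perturbation result by means of auxiliary closed-loop signals and iterates it along $[0,1]$. The function $m$ removes the auxiliary signals, the step size and the induction.

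The ingredients have earlier sources. Splitting one signal into components along and orthogonal to another is basic to the SRG calculus of \cite{Ryu}. In particular, \eqref{eq:phi} is implicit in the proof of the SRG sum rule; see \cite[Lem.~4]{Chaffey24}. The stability proofs in \cite{Chaffey23,Chaffey24} use that rule to enclose the whole SRG of a sum, which is where the chordal enlargement enters. Stability requires only a lower bound on $\norm{x-w}$, and \eqref{eq:phi} supplies it with no enlargement.

Deforming the feedback from zero under a uniform $\lt$ estimate is the method of Megretski and Rantzer \cite{MR}. Our treatment of $m$ is that method arranged as a standard continuity argument. Once \eqref{eq:apriori} is known, one could instead invoke the homotopy theorems of \cite{Chaffey24}. Of these, \cite[Th.~3]{Chaffey24} already allows bounded components. For stable components, \cite[Th.~2]{Chaffey24} applies the Banach fixed point theorem repeatedly and has the advantage of not assuming well-posedness along the path. The gap-based homotopies of \cite{CKS26} for soft SRGs of unbounded systems address a different setting, which we do not treat.

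\section{Conclusion}\label{sec:conclusion}

Both separation theorems of \cite{CKS} come from the fact that cylindrical coordinates about a signal do not increase distances. The hard theorem needs only causality in addition, and the soft theorem also needs the intermediate value theorem. The same coordinates give sharp gain bounds and, under the hypotheses of Theorem~\ref{thm:two}, stability with respect to both external inputs.

\appendix[Vanishing Output Increments]

The SRGs of \cite{CKS} omit pairs whose output increment is zero. The next lemma, used only in Theorem~\ref{thm:two}, shows that taking the closure accounts for these pairs.

\begin{lemma}\label{lem:zero}
Let $\sP\neq0$ be stable.
\begin{enumerate}
\item[(i)] If $(u-\bar u)_T\neq0$ and $(\sP u-\sP\bar u)_T=0$ for some $u,\bar u\in\lte$ and $T>0$, then $0\in\cl\srg_e(\sP)$.
\item[(ii)] If $\sP u=\sP\bar u$ for distinct $u,\bar u\in\lt$, then $0\in\cl\srg(\sP)$.
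\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\sP0=0$ and $\sP\neq0$, the map $\sP$ is not constant. Choose $u'\in\lte$ and $T'\ge T$ with $(\sP u'-\sP\bar u)_{T'}\neq0$. By \eqref{eq:inctrunc}, this property survives small $\lt$ perturbations of $u'$. We may therefore assume that $(u'-\bar u)_T$ and $(u-\bar u)_T$ are linearly independent.

For $s\in[0,1]$, put $u^s=(1-s)u+su'$ and $T_s=(1-s)T+sT'$. Then $\norm{u^s-\bar u}_{T_s}\ge\norm{u^s-\bar u}_T>0$. By \eqref{eq:inctrunc} and the continuity of $t\mapsto\norm{f}_t$ for $f\in\lte$, the ratio
\[
r(s)\coloneqq\frac{\norm{\sP u^s-\sP\bar u}_{T_s}}{\norm{u^s-\bar u}_{T_s}}
\]
is continuous. Since $r(0)=0<r(1)$, it takes arbitrarily small positive values. Each of them is the modulus of a point of $\srg_e(\sP)$.

(ii) By causality, $\sP$ does not vanish identically on $\lt$, so there is $u'\in\lt$ with $\sP u'\neq\sP\bar u$. Repeat the argument of (i) without truncations.
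\end{proof}

\end{document}
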